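\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Av}{\mathcal A}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Sharp Sobolev Threshold for Optimal Weighted Volume Contraction in Three-Dimensional Hyperbolic Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularity of a density realizing the optimal uniform divergence bound is studied for smooth three-dimensional flows with hyperbolic chain recurrent set. The multipliers of periodic orbits define an exponent $r_*>2$. For every $r<r_*$, the optimal bound on the time averages of any smooth observable, and in particular of the divergence, is attained by a potential with second derivatives in $L^r$. An optimal density therefore always exists in $H^2$, with no pinching assumption. For every $r>r_*$, some smooth observable has no such potential. Above the threshold, the worst-case exponent of the Sobolev cost of approaching the optimum is computed. For volume-dissipative flows, the lower bounds are realized by the divergence of a time change, and $r_*=2/(3-D_{\min})$, where $D_{\min}$ is the infimal Lyapunov dimension of periodic orbits in the nontrivial basic sets. Every nontrivial basic set carries a smooth observable with no $C^{1,1}$ optimal potential. The $H^2$ statement for general observables fails on a basic set in dimension four.
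\end{abstract}

\section{Introduction}\label{sec:intro}
Multiplying a volume form by a density $e^u$ adds $f(u)$, the derivative of $u$ along the vector field $f$, to the divergence $b$. The best uniform bound on $b+f(u)$ is the largest average of $b$ over invariant measures. The same duality holds for any observable $b$, and it underlies the auxiliary-function method~\cite{TGD} and ergodic optimization~\cite{Jenkinson}. It does not say whether an optimal potential exists, or how large the derivatives of a nearly optimal one must be.

Furtat~\cite{Furtat} studied these two questions in Sobolev spaces, for a region attracted to one exponentially stable equilibrium and for potentials that are also Lyapunov functions. He found a criterion for attainment and sharp power laws for the $W^{2,r}$ cost when $r$ exceeds the dimension. In that setting there is one invariant measure, and the obstruction comes from the Lyapunov constraint. A chaotic flow has infinitely many competing periodic orbits, and the questions are already nontrivial without a constraint.

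On hyperbolic sets, optimal potentials are called sub-actions, and their existence is the Ma\~n\'e lemma or positive Liv\v sic theorem. H\"older sub-actions for Anosov flows were constructed in~\cite{LT,PS}. Lipschitz regularity was obtained for maps in~\cite{Bousch}, in an integrated form for flows in~\cite{HLMXZ}, and for locally maximal hyperbolic sets of flows by Su and Thieullen~\cite{ST}. The modulus of continuity needed from the observable is examined in~\cite{JZ}. For the cohomological \emph{equation}, smooth data give smooth solutions~\cite{LMM}. For the inequality, the results just cited give one bounded derivative, however smooth the data are. For the doubling map, Bousch and Jenkinson~\cite{BJ} found a trigonometric polynomial with no $C^1$ sub-action.

We show that three-dimensional hyperbolic flows gain a second derivative, and we determine its integrability. The contributions are the following. All flows and observables are $C^\infty$.
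\begin{itemize}
\item Section~\ref{sec:attain} proves that on every nontrivial basic set of a three-dimensional flow, every observable has an optimal potential in $W^{2,r}$ for all $r$ below an explicit exponent $r_*>2$. The same holds on a whole trapping region whose chain recurrent set is hyperbolic. The limiting volume rate on such a region is thus attained by a positive $C^1$ density with square-integrable second derivatives.
\item Section~\ref{sec:cost} proves that $r_*$ is the exact threshold for each such flow having a nontrivial basic set. For $q>r_*$, the $W^{2,q}$ cost of coming within $\eta$ of the optimum has worst-case exponent $(1-r_*/q)/(r_*-1)$ in $1/\eta$. The worst case is taken over observables or, for dissipative flows, over divergences of time changes. Attainment in $C^{1,1}$ always fails for some observable. In particular, the smooth positive Liv\v sic theorem is false for every transitive Anosov flow in dimension three.
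\end{itemize}

The main new estimate is in Section~\ref{sec:forced}. Along optimal orbits, the differential of a potential is forced to equal a one-form that is in general only H\"older continuous. Optimality makes its unstable component nearly monotone in the unstable direction. A bounded monotone function has few large jumps, and hyperbolicity converts this count into an $L^r$ bound. Exchanging the futures of two optimal orbits, which gives the monotonicity, is a familiar device from Aubry--Mather theory and from the transport approach to ergodic optimization~\cite{LOT}. To pass from the estimate to a potential, we use weighted versions of two known methods: minimization over pseudo-orbits~\cite{ST}, and insertion between a semiconvex and a semiconcave function~\cite{Bernard,FZ}.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:examples} gives examples, including a counterexample in dimension four. Appendix~\ref{app:analysis} contains two analytic lemmas.

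\section{Volume forms and the critical exponent}\label{sec:setting}
Let $f$ be a smooth vector field on a three-dimensional manifold, with flow $\varphi_t$, and write $f(u)=du[f]$. For a compact positively invariant set $X$ and a smooth function $b$, let $\beta_X(b)$ be the maximum of $\int b\dd\mu$ over invariant probabilities on $X$. Then
\begin{equation}\label{eq:dual}
 \beta_X(b)=\inf_{u\in C^\infty}\max_X\,(b+f(u))
\end{equation}
by~\cite{TGD}; see also \cite[Proposition~1]{Furtat}. For a smooth volume form $m$ one has $\diver_{e^um}f=\diver_mf+f(u)$. The optimal volume rate on $X$ is therefore $\lambda_*=-\beta_X(\diver_mf)$. The flow is \emph{volume-dissipative} if $\lambda_*>0$.

A \emph{basic set} is a compact, invariant, transitive, locally maximal hyperbolic set without equilibria. It is \emph{nontrivial} if it is not a single periodic orbit. In that case its stable and unstable bundles $E^s,E^u$ are one-dimensional. Global statements use the following hypothesis.
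\begin{quote}
\textbf{(H)} $K$ is a compact three-dimensional manifold, $f$ points strictly inward on $\partial K$ if the boundary is nonempty, and the chain recurrent set $\mathcal R$ of $f$ in $K$ is a finite disjoint union of hyperbolic equilibria and basic sets.
\end{quote}

\begin{definition}\label{def:rstar}
For a periodic orbit $\gamma$ with multipliers $|\sigma_s|<1<|\sigma_u|$, put
\[
 r_\gamma=\frac{2\max\{\log|\sigma_u|,\,-\log|\sigma_s|\}}{\bigl|\log|\sigma_u\sigma_s|\bigr|}\in(2,\infty].
\]
For a nontrivial basic set $\Lambda$, let $r_*(\Lambda)=\inf_{\gamma\subset\Lambda}r_\gamma$. Under (H), let $r_*$ be the minimum of $r_*(\Lambda)$ over the nontrivial basic sets, and $r_*=\infty$ if there are none.
\end{definition}
Uniform hyperbolicity gives $r_*(\Lambda)>2$. In a volume-dissipative flow, $\gamma$ has Lyapunov dimension $D_\gamma=2+\log|\sigma_u|/\bigl|\log|\sigma_s|\bigr|$. Hence $r_*=2/(3-D_{\min})$, where $D_{\min}=\inf D_\gamma$ over the same orbits.

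We embed a compact neighborhood of the set under study in a Euclidean space, with diameter at most one. Covectors are extended by zero on normal vectors. A chord $x'-x$ is tangent at $x$ up to $O(|x'-x|^2)$. The letters $c,C$ denote positive constants, and $\asymp$ means that a ratio lies between two such constants.

We recall standard properties of a nontrivial basic set $\Lambda$; see~\cite{FH}. For $z\in\Lambda$ and $t\in\R$ define the multiplicative cocycles
\[
 a^u_t(z)=\|D\varphi_t|E^u_z\|,\qquad a^s_t(z)=\|D\varphi_t|E^s_z\|,\qquad j_t=a^u_ta^s_t.
\]

\emph{Product structure.} For close $P,Q\in\Lambda$ there is a unique small $\tau$ for which the local strong unstable curve of $P$ meets the local strong stable curve of $\varphi_\tau Q$. The intersection point $[P,Q]$ lies in $\Lambda$. Let $\ell^u(P,Q)$ be the signed length of the arc from $P$ to $[P,Q]$, and $\ell^s(P,Q)$ that of the arc from $[P,Q]$ to $\varphi_\tau Q$. Then $|\ell^u|+|\ell^s|+|\tau|\asymp|P-Q|$. Replacing $Q$ by $\varphi_\tau Q$ is called \emph{aligning} $Q$ with $P$.

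\emph{Bounded distortion.} As long as both arcs remain short, $\varphi_t$ multiplies their lengths by factors comparable to $a_t^u(P)$ and $a_t^s(P)$, and the cocycles at $P$ and $Q$ are comparable. For an aligned pair it follows that
\begin{equation}\label{eq:distortion}
 |\varphi_tP-\varphi_tQ|\le C\bigl(a^u_t(P)|\ell^u|+a^s_t(P)|\ell^s|\bigr)\qquad(t\in\R).
\end{equation}
Once an arc has become long, this inequality is trivial. Bounded distortion also makes the weak holonomies on $\Lambda$ bi-Lipschitz. Thus near each $o\in\Lambda$ the coordinates $\mathsf x(P)=\ell^u(o,P)$ and $\mathsf y(P)=\ell^s(P,o)$ satisfy
\begin{equation}\label{eq:holonomy}
 \ell^u(P,Q)\asymp\mathsf x(Q)-\mathsf x(P),\qquad |\ell^s(P,Q)|\asymp|\mathsf y(Q)-\mathsf y(P)|.
\end{equation}

\emph{The role of the exponent.} For $2\le r<r_*(\Lambda)$,
\begin{equation}\label{eq:rates}
 a_t^s(z)^2\le C\,j_t(z)^r\qquad(z\in\Lambda,\ t\ge0).
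\end{equation}
Indeed, by Definition~\ref{def:rstar} the additive cocycle $2\log a^s_t-r\log j_t$ has average at most $-c$ on every periodic orbit. Periodic measures are dense, so this holds for all invariant measures, and~\eqref{eq:rates} follows. The same inequality holds for the reversed flow, which has the same $r_*(\Lambda)$.

\section{Integrability of the forced differential}\label{sec:forced}
Fix a nontrivial basic set $\Lambda$ and a smooth $b$. Put
\[
 F=\beta_\Lambda(b)-b,\qquad F_t(x)=\int_0^tF(\varphi_sx)\dd s.
\]
We seek $u$ with $f(u)\le F$ near $\Lambda$. By~\cite[Theorem~1.3]{ST} there is a Lipschitz function $u_0$ near $\Lambda$, differentiable along the flow, such that $g=F-f(u_0)$ is Lipschitz and nonnegative. If $\Lambda$ is open, the flow on it is a transitive Anosov flow. If moreover $g\equiv0$, then $u_0$ is smooth by~\cite{LMM} and nothing remains to be proved. We exclude that case in this section.

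The distance from optimality is measured by
\[
 G(z)=\frac13\int_\R\frac{g(\varphi_tz)}{(1+|t|)^3}\dd t\quad(z\in\Lambda),\qquad
 \delta(x)=\min_{z\in\Lambda}\bigl(|x-z|+G(z)\bigr).
\]
The function $G$ is continuous, and
\begin{equation}\label{eq:G}
 G(\varphi_tz)\le(1+|t|)^3G(z),\qquad \int_{-T}^Tg(\varphi_tz)\dd t\le3(1+T)^3G(z).
\end{equation}

\begin{lemma}\label{lem:volume}
There is $c_0>0$ such that $\vol\{\delta\le\rho\}\le C\rho^{c_0}$ for all $\rho>0$.
\end{lemma}
\begin{proof}
If $\Lambda$ is not open, it fails to be an attractor for $f$ or for $-f$. In that time direction, the volume of the points staying near $\Lambda$ for time $t$ decays exponentially~\cite{BR}. Points with $\delta\le\rho$ stay near $\Lambda$ for $|t|\le c\log(1/\rho)$.

If $\Lambda$ is open, then $g\ge c$ on some ball. By~\eqref{eq:G}, for small $\rho$ the points with $\delta\le\rho$ avoid a smaller fixed ball for $|t|\le c\log(1/\rho)$. The volume of the points avoiding that ball for time $t$ again decays exponentially. By the volume lemma, its exponential rate is at most the maximum of entropy minus unstable exponent over invariant measures that give the ball zero mass. This maximum is negative, since the SRB measure is the only measure with value zero and has full support~\cite{BR}.
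\end{proof}

Define a continuous covector field $\omega$ on $\Lambda$ by $\omega(f)=F$ and
\begin{equation}\label{eq:omega}
 \omega(v)=\int_{-\infty}^0dF(D\varphi_tv)\dd t\quad(v\in E^u),\qquad
 \omega(v)=-\int_0^\infty dF(D\varphi_tv)\dd t\quad(v\in E^s).
\end{equation}
It satisfies $\frac{d}{dt}\omega(D\varphi_tv)=dF(D\varphi_tv)$ for every tangent vector $v$. In particular it is Lipschitz along orbits. Taylor's formula gives, for $P\in\Lambda$,
\begin{equation}\label{eq:taylor}
 \frac{d}{dt}\,\omega_{\varphi_tP}(\varphi_tx-\varphi_tP)=F(\varphi_tx)-F(\varphi_tP)+O(|\varphi_tx-\varphi_tP|^2).
\end{equation}
For an ordered pair $P,Q\in\Lambda$ put $d_t=|\varphi_tP-\varphi_tQ|$ and $D_t=\omega_{\varphi_tP}-\omega_{\varphi_tQ}$. Let $D^u_t$ and $D^s_t$ be the values of $D_t$ on unit vectors of $E^u$ and $E^s$ at $\varphi_tP$. These vectors are oriented continuously in $t$, and consistently with the sign of $\ell^u$. Subtracting the differential equations for $\omega$ along the two orbits gives
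\begin{equation}\label{eq:transport}
 \Bigl|\frac d{dt}\bigl(a^\iota_t(P)D^\iota_t\bigr)\Bigr|\le C\,a_t^\iota(P)\,d_t,\qquad\iota=u,s.
\end{equation}
On $f(\varphi_tP)$ and on unit normal vectors at $\varphi_tP$, the value of $D_t$ is $O(d_t)$.

\begin{lemma}\label{lem:exchange}
For close $P,Q\in\Lambda$ and $T\ge1$,
\[
 D_0^u\,\ell^u(P,Q)\ge-C\bigl(|D_0^s|\,d_0+d_0^2+T^3(G(P)+G(Q))+e^{-cT}\bigr).
\]
\end{lemma}
\begin{proof}
Write $\mathcal E=d_0^2+T^3(G(P)+G(Q))+e^{-cT}$ and $l_P(x)=u_0(P)+\omega_P(x-P)$. Let $Z=[P,Q]$. Integrate $f(u_0)=F-g$ over $[-T,0]$ along the orbits of $Z$ and $P$, and discard the nonnegative integral of $g$ along the first. The two orbits approach each other exponentially in the past, so \eqref{eq:G} and~\eqref{eq:taylor} give $u_0(Z)\le l_P(Z)+C\mathcal E$.

The same computation over $[0,T]$, along $Z$ and $\varphi_\tau Q$, gives $u_0(Z)\ge l_{\varphi_\tau Q}(Z)-C\mathcal E$. Since $\omega(f)=F$, we have $|l_{\varphi_\tau Q}(Z)-l_Q(Z)|\le C\mathcal E$. Hence $(l_P-l_Q)(Z)\ge-C\mathcal E$. Exchanging $P$ and $Q$ gives $(l_P-l_Q)(Z')\le C\mathcal E$ for $Z'=[Q,P]$. Thus $D_0(Z-Z')\ge-C\mathcal E$.

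Up to $O(d_0^2)$, the chord $Z-P$ is $\ell^u(P,Q)$ times the unit unstable vector at $P$, and $Z'-P$ is a vector of length $O(d_0)$ in $E^s_P\oplus\R f(P)$. The claim follows.
\end{proof}

For $P,Q\in\Lambda$ with $J(P,Q):=|\omega_P-\omega_Q|>0$, put
\[
 R(x;P,Q)=|x-P|+|x-Q|+\frac{G(P)+G(Q)}{J(P,Q)}.
\]
This is the smallest scale around $x$ at which the discrepancy between the two forced differentials outweighs the slack $G$. For $0<\varepsilon<1$ define
\begin{equation}\label{eq:W}
 \theta(x)=\sup_{P,Q}\frac{J(P,Q)}{R(x;P,Q)^{1-\varepsilon}},\qquad W=(1+\theta)\,\delta^{-2\varepsilon}.
\end{equation}
An empty supremum is zero. Since $\delta(x)\le CR(x;P,Q)$, the lower semicontinuous function $\theta$ is finite almost everywhere.

\begin{proposition}\label{prop:main}
If $2\le r<r_*(\Lambda)$, then $W\in L^r$ for all sufficiently small $\varepsilon$.
\end{proposition}
\begin{proof}
\emph{Reduction to one scale.} Fix $r<r_1<r_2<r_*(\Lambda)$ and assume $\varepsilon r_2\le1$. For each $x$ with $0<\theta(x)<\infty$, choose a pair $(P,Q)$ realizing at least half of the supremum. For dyadic $\rho,\Theta$, let $E(\rho,\Theta)$ be the set of $x$ whose pair satisfies
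\[
 \rho\le R<2\rho,\qquad \Theta\rho\le J<2\Theta\rho.
\]
Only small $\rho$ and $\Theta\ge1$ matter, since $\theta$ is bounded on the union of the other sets. On $E(\rho,\Theta)$ we have $\theta\le4\Theta\rho^\varepsilon$ and $G(P)+G(Q)\le4\Theta\rho^2$. We shall prove the outer volume bound
\begin{equation}\label{eq:onescale}
 \vol E(\rho,\Theta)\le C\rho^{-4\varepsilon}\Theta^{-r_2}.
\end{equation}
Lemma~\ref{lem:volume} also gives $\vol E(\rho,\Theta)\le C\rho^{c_0}$. Take the geometric mean of these bounds with weights $\vartheta\in(r_1/r_2,1)$ and $1-\vartheta$. Then $\sum\Theta^{r_1}\vol E(\rho,\Theta)$ converges if $4\varepsilon<c_0(1-\vartheta)$, so $\theta\in L^{r_1}$. Since $\delta^{-c_0/2}\in L^1$, H\"older's inequality gives $W\in L^r$ for small $\varepsilon$.

To prove~\eqref{eq:onescale}, put
\[
 L=\rho^{-\varepsilon},\qquad M=L^\varepsilon,\qquad T=C_0\log(1/\rho),
\]
with $C_0$ a large constant. As $\rho\to0$, both $M$ and $L/M$ exceed every fixed power of $T$. We may assume $\Theta\ge M^2$, since otherwise~\eqref{eq:onescale} is trivial.

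The choice of the pair controls all larger scales. Let $x\in E(\rho,\Theta)$ and $s\ge cL\rho$. If $P',Q'\in\Lambda$ lie within $Cs$ of $x$ and $G(P')+G(Q')\le C\Theta\rho^2$, then
\begin{equation}\label{eq:larger}
 J(P',Q')\le C\,(\Theta/M)\,s.
\end{equation}
Indeed, if $J(P',Q')\ge\Theta s/M$, then $R(x;P',Q')\le Cs$. Hence $J(P',Q')\le C\Theta\rho^\varepsilon s^{1-\varepsilon}\le C\Theta s/M$.

\emph{Passage to an earlier time.} Let $x\in E(\rho,\Theta)$, and align $Q$ with $P$. This changes $\omega_Q$ by $O(\rho)$ and $G(Q)$ by a bounded factor. Either $|D^u_0|\ge c\Theta\rho$ or $|D^s_0|\ge c\Theta\rho$. Replacing $(f,u_0,\omega)$ by $(-f,-u_0,-\omega)$ exchanges the two cases and preserves $F$ and $G$. We therefore count only the points in the first case.

By~\eqref{eq:distortion} and~\eqref{eq:transport},
\[
 |D_0^u|\le Ca^u_{-T}(P)+C\rho\int_0^Tj_{-s}(P)\dd s.
\]
The first term is at most $\rho$, and $M\gg T$. Hence $j_{-s}(P)$ reaches the value $\Theta/M$ at some first time $s\le T$. Fix once and for all finitely many small cross-sections, each centered at a point $o\in\Lambda$, that together meet every unit orbit segment in $\Lambda$. Increasing that first time by at most one gives a time $t$ such that $\bar P=\varphi_{-t}P$ lies in one of them. Put $\bar Q=\varphi_{-t}Q$.

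From now on time is counted from $\bar P$, and cocycles are evaluated there. Thus
\begin{equation}\label{eq:stopping}
 j_s\le C\quad(0\le s\le t),\qquad j_t\asymp M/\Theta.
\end{equation}
Put $h=\rho/a^s_t$ and $w=\rho/a^u_t$. Then
\begin{equation}\label{eq:hw}
 Mhw\asymp\Theta\rho^2,\qquad w/h\le Cj_t\le C/M.
\end{equation}
For the pair $(\bar P,\bar Q)$, \eqref{eq:distortion} gives $d_s\le Ca^s_sh$ on $[0,t]$. Integrating~\eqref{eq:transport} for this pair yields
\begin{equation}\label{eq:jump}
 |D_0^u|\ge c\,a^u_t\Theta\rho-CTh\ge cMh,\qquad
 |D^s_0|\le Ca^s_t\Theta\rho+Ch\le Ch.
\end{equation}
Since $\omega$ is bounded, $h\le C/M$. The two arcs therefore stay short on $[0,t]$, and $|\ell^u(\bar P,\bar Q)|\le Cw$, $|\ell^s(\bar P,\bar Q)|\le Ch$.

Let $\pi(z)$ be the value of $\omega_z$ on the unit unstable vector at the center $o$ of the section. By~\eqref{eq:jump},
\begin{equation}\label{eq:pijump}
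 |\pi(\bar P)-\pi(\bar Q)|\ge cMh.
\end{equation}
Divide the points $x$ into classes according to the section, the integer part of $t$ and the dyadic size of $h$. There are at most $CT^2$ classes. By~\eqref{eq:hw}, $h$ and $w$ are constant within a class up to bounded factors, and we fix representative values. Divide each class into at most $C/h$ \emph{rows}, in each of which $\mathsf y(\bar P)$ ranges over an interval of length $h$.

\emph{Monotonicity in a row.} Take two members of a row with $\mathsf x(\bar P_2)-\mathsf x(\bar P_1)\ge Lw$. We claim that for $X\in\{\bar P_1,\bar Q_1\}$ and $Y\in\{\bar P_2,\bar Q_2\}$,
\begin{equation}\label{eq:monotone}
 \pi(X)\ge\pi(Y)-CT\bigl(h+\mathsf x(\bar P_2)-\mathsf x(\bar P_1)\bigr).
\end{equation}
By~\eqref{eq:holonomy}, $\ell:=\ell^u(X,Y)\asymp\mathsf x(\bar P_2)-\mathsf x(\bar P_1)$ and $|\ell^s(X,Y)|\le Ch$. Put $k=h+\ell$, so that $|X-Y|\le Ck$. Align $Y$ with $X$, which changes $\pi(Y)$ by $O(k)$.

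Let $d_s$ and $D_s$ now refer to $(X,Y)$, and let $t$ be the time of the first member. The cocycles at $X$ and $\bar P_1$ are comparable on $[0,t]$, so $d_s\le C(a^u_s\ell+a^s_sh)$ there. Since $a_t^u\ell\ge cL\rho$, we may apply~\eqref{eq:larger} to $\varphi_tX$ and $\varphi_tY$:
\[
 |D_t|\le C(\Theta/M)a^u_t\ell\le C\ell/a^s_t.
\]
Integrating~\eqref{eq:transport} backward from $t$ and using~\eqref{eq:stopping}, we get
\begin{equation}\label{eq:stablepart}
 a^s_s|D^s_s|\le C\bigl(T\ell+(a^s_s)^2h\bigr)\qquad(0\le s\le t).
\end{equation}

Let $s$ be the first time at which $a^u_s\ell=a^s_sk$. It lies in $[0,t]$, because $a^u_t\ell\ge cLa_t^sh$ and $a^u_t\ge cMa^s_t$. For $0\le s'\le s$ the arcs stay short and $d_{s'}\le Ca^s_{s'}k$. Apply Lemma~\ref{lem:exchange} to $\varphi_sX$ and $\varphi_sY$. We have
\[
 d_s^2\le C(a_s^sk)^2=Cj_s\ell k\le C\ell k,\qquad |D^s_s|\,d_s\le CT\ell k,
\]
the second bound by~\eqref{eq:stablepart}. By~\eqref{eq:G} and~\eqref{eq:hw}, the remaining error terms are at most
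\[
 CT^6\Theta\rho^2\le CT^6Mhw\le CT^6(M/L)\,h\ell\le\ell k.
\]
The unstable arc at time $s$ has length comparable to $a_s^u\ell$, so the lemma gives $a^u_sD^u_s\ge-CTk$. Integrating~\eqref{eq:transport} back to time zero gives $D^u_0\ge-CTk$. Also $|D_0^s|\le CTk$ by~\eqref{eq:stablepart}. The unit unstable vector at $o$ has $E^u_X$-component close to one, so~\eqref{eq:monotone} follows.

\emph{Counting.} In a row, select members $1,\dots,n$ whose coordinates $\mathsf x(\bar P_i)$ increase in steps of at least $Lw$. By~\eqref{eq:pijump}, the two values of $\pi$ on each pair differ by at least $cMh$. By~\eqref{eq:monotone}, the smaller value on one pair is at least the larger value on the next, up to the stated error. Summation gives
\[
 2\sup|\pi|\ge c\,nMh-CT(nh+1).
\]
Since $M\gg T$, it follows that $n\le C/h$.

Take a maximal selection. Every member $x$ of the row then has $|\mathsf x(\bar P)-\mathsf x(\bar P_i)|<Lw$ for some $i$. By~\eqref{eq:distortion} and~\eqref{eq:holonomy}, $x$ lies within $C(a^u_tLw+a^s_th)\le CL\rho$ of an orbit segment of $\bar P_i$. This segment has bounded length and depends only on $i$ and the class. The resulting tube has volume at most $CL^2\rho^2$. Using~\eqref{eq:rates} and~\eqref{eq:stopping}, the volume of a class is at most
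\[
 Ch^{-2}L^2\rho^2\le CL^2(a^s_t)^2\le CL^2(M/\Theta)^{r_2}.
\]
Finally $T^2L^2M^{r_2}\le C\rho^{-4\varepsilon}$, which proves~\eqref{eq:onescale}.
\end{proof}

\section{Attainment below the critical exponent}\label{sec:attain}
\begin{theorem}\label{th:attain}
Let $f$ be a smooth vector field in dimension three, and let $b$ be a smooth function.
\begin{enumerate}
\item \textbf{Basic sets.} Let $\Lambda$ be a nontrivial basic set and $2<r<r_*(\Lambda)$. On some neighborhood of $\Lambda$ there is a function $u$ with
\[
 u,\,f(u)\in W^{2,r},\qquad u\in C^{1,1-2/r},\qquad b+f(u)\le\beta_\Lambda(b).
\]
\item \textbf{Trapping regions.} Assume \textup{(H)} and $2<r<r_*$. There is a function $u$ of the same regularity on $K$ with $b+f(u)\le\beta_K(b)$ everywhere. It can be chosen with $f(u)<0$ outside any prescribed neighborhood of $\mathcal R$.
\end{enumerate}
In particular, under \textup{(H)} and for any smooth volume form $m$, some positive density $e^u\in C^1(K)\cap H^2(K)$ satisfies $\diver_{e^um}f\le-\lambda_*$ on $K$.
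\end{theorem}
\begin{proof}
We use the notation of Section~\ref{sec:forced}, with $\varepsilon$ fixed so that $W\in L^r$. We shall choose a large time $N$, then a large constant $A\ge1$, and then a small radius $\rho_0$.

\emph{A gauge for jumps.} For $\rho\ge0$ and $z\in\Lambda$ define
\begin{gather*}
 \Gamma(x,\rho)=A\rho+\sup_{P,Q}J(P,Q)\min\Bigl\{1,\frac{\rho}{R(x;P,Q)}\Bigr\},\\
 \Phi(x,\rho)=\rho\,\Gamma(x,\rho)^{1-\varepsilon},\qquad H(x,z)=G(z)+\Phi(x,|x-z|).
\end{gather*}
The function $\Gamma$ is nondecreasing in $\rho$, and $\Gamma/\rho$ is nonincreasing. Hence, for $k\ge1$ and $|x-x'|\le\rho$,
\begin{equation}\label{eq:doubling}
 k\Phi(x,\rho)\le\Phi(x,k\rho)\le k^2\Phi(x,\rho),\qquad \Phi(x',\rho)\le3\Phi(x,\rho).
\end{equation}
Also $\rho^2\le\Phi(x,\rho)\le C_A\rho$ for $\rho\le1$. Since $\Gamma/\rho\le A+C\theta\delta^{-\varepsilon}$,
\begin{equation}\label{eq:PhiW}
 \Phi(x,\rho)\le C_AW(x)\rho^2\qquad\text{if }\rho\ge c\,\delta(x).
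\end{equation}

The gauge controls the discrepancy of $\omega$. For $e>0$ and $0<\vartheta\le1$,
\begin{equation}\label{eq:young}
 J(P,Q)\,e\le\vartheta\bigl(H(x,P)+H(x,Q)\bigr)+C\vartheta^{-1}\Phi(x,e).
\end{equation}
To see this, assume $Je>\vartheta(G(P)+G(Q))$, and put $\rho=|x-P|+|x-Q|+e/\vartheta$. Then $R(x;P,Q)\le\rho$, so $J\le\Gamma(x,\rho)$. As $J$ is bounded, $Je\le C\vartheta\Phi(x,\rho)$. Now apply~\eqref{eq:doubling} and rescale $\vartheta$.

The gauge is also contracted by the hyperbolic dynamics. Let $z\in\Lambda$, $|t-N|\le1$ and $z'=\varphi_tz$. If $A$ is large in terms of $N$, then
\begin{equation}\label{eq:tempered}
 \Phi(z',a^s_t(z)\rho)\le\gamma_N\Phi(z,\rho),\qquad
 \Phi(z,\rho/a^u_t(z))\le\gamma_N\Phi(z',\rho),
\end{equation}
where $\gamma_N=CN^3e^{-c\varepsilon N}$, with $c,C$ independent of $N$ and $A$.

By time reversal it suffices to prove the first inequality. Write $a=a^s_t(z)$. Consider a pair $P',Q'$ in the supremum defining $\Gamma(z',a\rho)$, with values $J'$ and $R'$. If $J'\le AR'$, its contribution is at most $Aa\rho$. Otherwise $R'\le C/A$ is very small. Let $J$ and $R$ be the values, at $z$, of the pair pulled back by $\varphi_{-t}$. By~\eqref{eq:transport}, $J'\le CJ/a+C_NR'$, and hence $J'\le CJ/a$. Distances near $z'$ grow by a factor at most $C/a$ under $\varphi_{-t}$, and $G$ grows by a factor at most $CN^3$. Thus $R\le CN^3R'/a$. Both cases together give $\Gamma(z',a\rho)\le CN^3a^{-1}\Gamma(z,\rho)$. Therefore $\Phi(z',a\rho)\le CN^3a^\varepsilon\Phi(z,\rho)$, as claimed.

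\emph{Weighted shadowing.} A \emph{chain} is a finite sequence $x_0,\dots,x_n$ in the $\rho_0$-neighborhood of $\Lambda$ whose jumps $e_i=x_i-\varphi_Nx_{i-1}$ satisfy $|e_i|\le\rho_0$. The shadowing lemma and local maximality provide points $z_i\in\Lambda$ with $z_i=\varphi_{N+\tau_i}z_{i-1}$. The vectors $\xi_i=x_i-z_i$ and the times $\tau_i$ tend to zero uniformly with $\rho_0$. Sliding $z_i$ along the orbit, we may assume that the tangential part of $\xi_i$ lies in $E^s\oplus E^u$. Taylor expansion, with $D\varphi$ acting on tangential parts, gives
\[
 e_i=\xi_i-D\varphi_{N+\tau_i}\xi_{i-1}+\tau_if(z_i)+O_N(|\xi_{i-1}|^2+\tau_i^2).
\]
The flow component yields $|\tau_i|\le C|e_i|+C_N(|\xi_{i-1}|^2+|\xi_i|^2)$. Take the stable component at index $i$ and the unstable component at index $i+1$, and absorb the quadratic terms. For $0<i<n$ we obtain
\[
 |\xi_i|\le C\Bigl(a^s_{N+\tau_i}(z_{i-1})|\xi_{i-1}|+|e_i|
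 +\frac{|\xi_{i+1}|+|e_{i+1}|}{a^u_{N+\tau_{i+1}}(z_i)}\Bigr),
\]
with $C$ independent of $N$. Put $\Phi_i=\Phi(z_i,|\xi_i|)$. By~\eqref{eq:doubling} and~\eqref{eq:tempered},
\[
 \Phi_i\le C\gamma_N\bigl(\Phi_{i-1}+\Phi_{i+1}+\Phi(z_{i+1},|e_{i+1}|)\bigr)+C\Phi(z_i,|e_i|).
\]
Fix $N\ge2$ with $C\gamma_N\le1/4$, and then fix $A$ and $\rho_0$. From now on constants may depend on these choices, but not on the chain.

Distinguishing the cases $|e_i|\le\vartheta|\xi_i|$ and $|e_i|>\vartheta|\xi_i|$ in~\eqref{eq:doubling} gives
$\Phi(z_i,|e_i|)\le\vartheta\Phi_i+3\vartheta^{-2}\Phi(x_i,|e_i|)$. Summing over $i$ with $\vartheta$ small, we obtain
\begin{equation}\label{eq:shadow}
 \sum_{i=0}^n\Phi_i\le C\sum_{i=1}^n\Phi(x_i,|e_i|)+C.
\end{equation}

\emph{The action of a chain.} By~\eqref{eq:taylor} and $\omega(f)=F$,
\[
 F_N(x_{i-1})+\omega_{z_i}(e_i)=F_{N+\tau_i}(z_{i-1})+\omega_{z_i}(\xi_i)-\omega_{z_{i-1}}(\xi_{i-1})+O(|\xi_{i-1}|^2+\tau_i^2).
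\]
The middle terms telescope. The sum of the terms $F_{N+\tau_i}(z_{i-1})$ is the integral of $g$ along the true orbit, up to $2\sup|u_0|$. That integral is at least $\sum G(z_i)-C$. Indeed, the translates of the kernel defining $G$ have sum at most one, and their total mass outside the orbit segment is bounded. Together with~\eqref{eq:shadow}, this gives
\[
 \sum_{i=1}^n\bigl[F_N(x_{i-1})+\omega_{z_i}(e_i)-H(x_i,z_i)+C\Phi(x_i,|e_i|)\bigr]\ge-C.
\]

We now remove the dependence on $z_i$. Put $S(x)=\inf_{z\in\Lambda}H(x,z)$, and choose $z_x\in\Lambda$ with $H(x,z_x)\le2S(x)$. If $S(x)=0$, then $x\in\Lambda$ and $G(x)=0$, so $z_x=x$ will do. Put $p_x=\omega_{z_x}$. By~\eqref{eq:young} with $\vartheta=1/6$,
\[
 \omega_z(e)-H(x,z)\le p_x(e)-\tfrac12S(x)+C\Phi(x,|e|)\qquad(z\in\Lambda).
\]
Hence, for a suitable $C_1$, the sums
\[
 \sum_{i=1}^n\bigl[F_N(x_{i-1})+p_{x_i}(e_i)-\tfrac12S(x_i)+C_1\Phi(x_i,|e_i|)\bigr]
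\]
are bounded below over all chains. Let $u_-(x)$ be their infimum over chains ending at $x$, allowing $n=0$. Put $u_+=(u_-+F_N)\circ\varphi_{-N}$. Both functions are bounded near $\Lambda$. Appending one step to a chain shows that, for $x,x'$ near $\Lambda$ with $|x-x'|\le\rho_0$,
\begin{equation}\label{eq:twopoint}
 u_-(x')-u_+(x)\le p_{x'}(x'-x)-\tfrac12S(x')+C_1\Phi(x',|x'-x|).
\end{equation}

\emph{Insertion.} Fix a small coordinate ball $\Omega$ centered on $\Lambda$ in which~\eqref{eq:twopoint} holds for all pairs. Let $\chi:\R\to[0,1]$ be smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. For a small $\vartheta$ and a large $C_2$, put
\[
 \Psi_x(y)=\sum_s4C_2\Phi(x,s)\,\chi(|y-x|/s),
\]
summed over the dyadic $s\le1$ with $4C_2\Phi(x,s)>\vartheta S(x)$. These functions are uniformly bounded and uniformly Lipschitz, and
\begin{equation}\label{eq:barrier}
 \Psi_x(x)=0,\qquad \Psi_x(y)\ge C_2\Phi(x,|y-x|)-\vartheta S(x).
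\end{equation}
At $y\ne x$, only terms with $|y-x|\le s\le2|y-x|$ contribute to the Hessian. For such a term $H(x,z_x)\le C\Phi(x,s)$. This implies $G(z_x)+|x-z_x|\le Cs$, and so $\delta(y)\le Cs$. By~\eqref{eq:doubling} and~\eqref{eq:PhiW},
\begin{equation}\label{eq:hessian}
 |D^2\Psi_x(y)|\le CW(y).
\end{equation}
The gradient is bounded, so the point $y=x$ contributes nothing in the sense of distributions.

For $x\in\Omega$ define $\psi_x^\pm(y)=u_\pm(x)+p_x(y-x)\pm\Psi_x(y)$. We claim that $\psi^-_{x'}\le\psi^+_x$ on $\Omega$ for all $x,x'\in\Omega$. Fix $y$, and let $\rho=\max\{|y-x|,|y-x'|\}$ and $\bar\Phi=\Phi(x',\rho)$. By~\eqref{eq:doubling}, $\Phi(x,\rho)\asymp\bar\Phi$. Moreover, for every $z$, each of $H(x,z)$ and $H(x',z)$ is at most $C$ times the other plus $C\bar\Phi$. Hence
\[
 S(x)+H(x',z_x)\le C(S(x')+\bar\Phi).
\]
Then~\eqref{eq:young} gives $|p_x-p_{x'}|\rho\le\frac14S(x')+C\bar\Phi$. By~\eqref{eq:twopoint} and~\eqref{eq:barrier},
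\begin{align*}
 \psi^-_{x'}(y)-\psi^+_x(y)
 &\le(p_{x'}-p_x)(y-x)-\tfrac12S(x')+C\bar\Phi-\Psi_x(y)-\Psi_{x'}(y)\\
 &\le-\tfrac14S(x')+C\bar\Phi-cC_2\bar\Phi+C\vartheta(S(x')+\bar\Phi).
\end{align*}
Here $c$ and $C$ do not depend on $\vartheta$ or $C_2$. The right side is therefore nonpositive for small $\vartheta$ and large $C_2$.

By~\eqref{eq:hessian}, Lemma~\ref{lem:insert} applies to the two families. Since $\psi^\pm_x(x)=u_\pm(x)$, it gives a continuous $v\in W^{2,r}_{\rm loc}(\Omega)$ with $u_-\le v\le u_+$. These inequalities survive a partition of unity, so such a $v$ exists on a neighborhood of $\Lambda$. On a smaller neighborhood,
\[
 v\circ\varphi_N\le u_+\circ\varphi_N=u_-+F_N\le v+F_N.
\]
By Lemma~\ref{lem:average}, $u=\Av_Nv$ satisfies $f(u)\le F$ and has the stated regularity. This proves part~(1).

\emph{Passage to $K$.} Hyperbolic equilibria and isolated periodic orbits have smooth local optimal potentials. At an equilibrium $p$, invertibility of $Df(p)$ gives a linear $u$ for which $b+f(u)-b(p)$ vanishes to second order. On a periodic orbit, take a smooth $u$ whose differential along the orbit is~\eqref{eq:omega}. In both cases, add a large multiple of $|\xi^s|^2-|\xi^u|^2$, where $\xi^s,\xi^u$ are transverse coordinates with adapted norms. Its derivative along $f$ is at most $-c|\xi|^2$, which absorbs the quadratic remainder.

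Let $u_i$ be the local potentials at the components of $\mathcal R$. Let $\chi_i$ be cutoffs with small disjoint supports, equal to one near these components. There is a smooth $V$ with $f(V)\le0$ on $K$ and $f(V)<0$ off $\mathcal R$~\cite{HS}. Following the scaling argument of~\cite{Furtat}, put
\begin{equation}\label{eq:glue}
 u=\sum_i\chi_iu_i+sV.
\end{equation}
The required inequality holds near $\mathcal R$ for every $s\ge0$. On the compact remainder, $f(\sum\chi_iu_i)$ is bounded and $f(V)\le-c$. A large $s$ proves part~(2).
\end{proof}

\section{Sharp Sobolev costs above the critical exponent}\label{sec:cost}
Assume (H). For $\eta>0$ and $2<q\le\infty$ define
\[
 \mathfrak C_q(\eta;b)=\inf\bigl\{\|u\|_{W^{2,q}(K)}:u\in C^\infty(K),\ b+f(u)\le\beta_K(b)+\eta\bigr\},
 \qquad
 \kappa_q=\frac{(1/r_*-1/q)_+}{1-1/r_*}.
\]
For $b=\diver_mf$, this is the cost of the volume rate $\lambda_*-\eta$. A Sobolev function $u$ is called \emph{optimal} if $b+f(u)\le\beta_K(b)$ almost everywhere.

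\begin{theorem}\label{th:cost}
Assume \textup{(H)}, with at least one nontrivial basic set, and let $2<q\le\infty$.
\begin{enumerate}
\item \textbf{Upper bound.} For every smooth $b$ and every $\kappa>\kappa_q$, one has $\mathfrak C_q(\eta;b)=O(\eta^{-\kappa})$ as $\eta\downarrow0$. If $q<r_*$, the cost is bounded.
\item \textbf{Lower bound.} If $q>r_*$ and $\kappa<\kappa_q$, there is a smooth $b$ that has no optimal potential in $W^{2,q}$ and satisfies $\mathfrak C_q(\eta;b)\ge c\eta^{-\kappa}$ for small $\eta$.
\item \textbf{Failure of bounded second derivatives.} Some smooth $b$ has no optimal potential in $C^{1,1}$. This includes the case $r_*=\infty$.
\item \textbf{Realization by the divergence.} If the flow is volume-dissipative, each of \textup{(2)} and \textup{(3)} holds for a suitable smooth time change $\tau f$, $\tau>0$, with $b=\diver_m(\tau f)$. The time change is volume-dissipative and has the same $r_*$.
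\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $2<r<r_*$ and $r\le q$. Near a nontrivial basic set, take the potential $u=\Av_Nv$ of Theorem~\ref{th:attain}. Using a partition of unity, mollify it in flow boxes with an even kernel at scale $\rho$. By Lemma~\ref{lem:average} and Young's inequality in the two transverse variables, the result $u_\rho$ satisfies
\[
 \|u_\rho-u\|_\infty\le C\rho^{2-2/r},\qquad \|u_\rho\|_{W^{2,q}}\le C\rho^{2/q-2/r},\qquad\|u_\rho\|_{C^1}\le C.
\]
By~\eqref{eq:average}, $f(\Av_1u_\rho)\le F+C\rho^{2-2/r}$. Because of the uniform $C^1$ bound, \eqref{eq:glue} works with one value of $s$ for all $\rho$. The cost is therefore $O(\eta^{-(1/r-1/q)/(1-1/r)})$. Take $r=q$ if $q<r_*$, and let $r\uparrow r_*$ otherwise.

\emph{Choice of a periodic orbit.} The infimum defining $r_*$ may be restricted to orbits with positive multipliers. Indeed, given $\gamma$, close up $2n$ turns around it, a homoclinic excursion, $2n+2$ turns, and the same excursion again. Each change of orientation occurs an even number of times, and the exponents tend to those of $\gamma$.

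Fix such an orbit $\gamma$ in a nontrivial basic set $\Lambda$. The construction below is symmetric under time reversal, so assume $\sigma_u\sigma_s\le1$. Put $\alpha=\log\sigma_u/|\log\sigma_s|=1-2/r_\gamma$.

\emph{An optimal homoclinic loop.} As in~\cite{BJ}, the obstruction comes from an optimal homoclinic orbit. On a small section $\Sigma$ through $p\in\gamma$, choose smooth coordinates $(x,y)$ in which the local unstable and stable curves are $\{y=0\}$ and $\{x=0\}$. Choose an orbit $O\subset\Lambda$ homoclinic to $\gamma$. After orienting the axes and shrinking $\Sigma$, the set $O\cap\Sigma$ consists of two sequences tending to $p$ along the positive half-axes.

Let $\Sigma_0\subset\Sigma$ be a small square centered at $p$, and put $\psi=xy\chi+\psi_0$. Here $\chi\ge0$ is a cutoff supported in $\Sigma_0$ and equal to one near $p$. The function $\psi_0\ge0$ is smooth, compactly supported in $\Sigma$, and zero near the quadrant $\{x,y\ge0\}$.

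A maximal run of consecutive returns to $\Sigma_0$ stays in one quadrant, and the sum of $|xy|$ over it is bounded by a constant. If $xy<0$ on the run, its first or last point satisfies $\min\{x,y\}\le-c$. Taking $\psi_0$ large there makes the sum of $\psi$ over every complete run nonnegative.

In a thin flow box put $F(\varphi_t\zeta)=k(t)\psi(\zeta)$ for $\zeta\in\Sigma$, where $k\ge0$ is a bump of integral one supported at small positive times. Put $F=0$ elsewhere and $b=-F$. The integrals of $F$ over orbit segments are bounded below, and $F=0$ on $O\cup\gamma$. Hence $\beta_K(b)=\beta_\Lambda(b)=0$.

We compute the form~\eqref{eq:omega}. It vanishes on $\gamma$, because $F$ and $dF$ do. On the outgoing half-axis, $d\psi=x\chi\,dy$ annihilates the unstable direction. At the incoming points $z_n=(0,y_n)$ of $O$ we have $y_n\asymp\sigma_s^n$ and $d\psi=y_n\chi\,dx$. Pulling a unit unstable vector back from $z_n$ to $z_i$ gives an $x$-component of fixed sign and of size comparable to $\sigma_u^{i-n}$. Thus, for large $n$,
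\begin{equation}\label{eq:omegan}
 \|\omega_{z_n}|E^u\|\asymp\sigma_u^{-n}\sum_{0\le i<n}(\sigma_u\sigma_s)^i.
\end{equation}

\emph{Lower bounds.} Suppose that $f(u)\le F+\eta$ with $0\le\eta<1$, and $\|u\|_{W^{2,q}}\le B$ with $B\ge1$. Put $\nu=1-2/q$, $u_1=\Av_1u$, $u_2=\Av_1u_1$ and $g_i=F+\eta-f(u_i)\ge0$. By Lemma~\ref{lem:average}, the functions $u_1$, $u_2$ and
\[
 g_2=\int_0^1g_1\circ\varphi_t\dd t=F_1+\eta+u_1-u_1\circ\varphi_1
\]
have $C^{1,\nu}$ norm at most $CB$ near $\Lambda$.

Integration around $\gamma$ gives $g_2\le C\eta$ on $\gamma$. Consider the segment of $O$ that includes $n$ turns near $\gamma$ at each end and has endpoints in $\Sigma$. The integral of $g_1$ over it is at most $C(\eta n+Be^{-cn})$. The rest of $O$ lies within $Ce^{-cn}$ of $\gamma$. Optimizing $n$, we get
\[
 g_2\le\eta'\ \text{ on }O\cup\gamma,\qquad \eta'=C\eta\log(2B/\eta),
\]
with $\eta'=0$ if $\eta=0$. Since $g_2\ge0$, Taylor's formula gives $|dg_2|\le C\epsilon$ on $O\cup\gamma$, where $\epsilon=\eta'/\rho+B\rho^\nu$ and $\rho$ is any small positive number.

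Along these orbits, $\frac d{dt}du_2(D\varphi_tv)=(dF-dg_2)(D\varphi_tv)$. Integrating as in~\eqref{eq:omega} shows that $|du_2-\omega|\le C\epsilon$ on $O\cup\gamma$. Compare $du_2$ at $z_n$ and at $p$, and take $\rho=\sigma_s^n$. By~\eqref{eq:omegan},
\begin{equation}\label{eq:obstruction}
 \rho^\alpha\sum_{0\le i<n}(\sigma_u\sigma_s)^i\le C\bigl(\eta'/\rho+B\rho^\nu\bigr).
\end{equation}
For $\eta=0$, this fails as $n\to\infty$ if $\nu>\alpha$, that is, if $q>r_\gamma$. It also fails if $\nu=\alpha=1$, because the sum then equals $n$. This proves part~(3) and the nonattainment in part~(2).

Now let $q>r_\gamma$, and let $\eta>0$ be small. We may assume $B\le1/\eta$. Choose $n$ so that $\rho^{1+\alpha}$ is comparable to a large multiple of $\eta'$. Then~\eqref{eq:obstruction} gives
\[
 B\ge c\bigl(\eta\log(1/\eta)\bigr)^{-(\nu-\alpha)/(1+\alpha)},\qquad
 \frac{\nu-\alpha}{1+\alpha}=\frac{1/r_\gamma-1/q}{1-1/r_\gamma}.
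\]
Choosing $r_\gamma$ close to $r_*$ proves part~(2).

\emph{Time change.} By~\eqref{eq:dual}, some smooth volume form $m_0$ has $b_0=\diver_{m_0}f<0$ on $K$. For the function $F$ above and a small fixed $s>0$, define $\tau>0$ by $1/\tau=-b_0-sF$. Then
\[
 \diver_{e^um_0/\tau}(\tau f)=\tau\bigl(b_0+f(u)\bigr)=-1+\tau\bigl(f(u)-sF\bigr).
\]
The optimal volume rate of $\tau f$ is therefore one. A potential $u$ with rate $1-\eta$ satisfies $f(u/s)\le F+C\eta$, so the preceding bounds apply. Changing the reference form from $m_0/\tau$ to $m$ adds a fixed smooth function to $u$. A time change does not alter multipliers.
\end{proof}

\section{Examples and interpretation}\label{sec:examples}
\begin{example}\label{ex:horseshoe}
Suspend Smale's horseshoe map of a disc, with one sink and with affine branches that expand by $3$ and contract by $3^{-k}$, $k>1$. The flow on the solid torus satisfies (H) and is volume-dissipative, and $r_*=2k/(k-1)$. For $k=2$, the limiting volume rate of every smooth time change is attained in $W^{2,r}$ for all $r<4$, and the worst-case exponent of the $C^2$ cost is $\kappa_\infty=1/3$. As $k\to\infty$, $r_*\downarrow2$. Thus two is the largest integrability exponent valid for all flows satisfying (H). In the same limit $\kappa_\infty\uparrow1$, the exponent found at an equilibrium in~\cite{Furtat}.
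\end{example}

\begin{example}\label{ex:geodesic}
A volume-preserving Anosov flow in dimension three, such as the geodesic flow of a closed negatively curved surface, has $r_*=\infty$. Every smooth function with nonnegative integrals over all periodic orbits can therefore be written, for each finite $r$, as $f(u)+g$ with $u,g\in W^{2,r}$ and $g\ge0$. By Theorem~\ref{th:cost}, $u$ cannot always be taken in $C^{1,1}$.
\end{example}

\begin{example}\label{ex:four}
The $H^2$ statement is false in dimension four. Fix an integer $k>75$. On $[-1,1]^3$ consider the affine horseshoe with branches
\[
 \Pi(x,x',y)=\bigl(5x-3i,\ 3k(x'-c_j),\ y/(3k)+d_{ij}\bigr),\qquad i\in\{0,1\},\quad1\le j\le k.
\]
The constants are chosen so that the $k$ domain intervals in $x'$ are disjoint and interior, and likewise the $2k$ image intervals in $y$. Extend $\Pi$ to a diffeomorphism. Let $\psi$ be smooth and equal to $i(5x-3)$ near the branch $(i,j)$. Since $x\ge0$ on the horseshoe, $\psi\ge0$ there, and its least invariant average is zero. Suspend $\Pi$, and spread $\psi$ along the flow to a function $F$ as above.

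Suppose that some $H^2$ function satisfies $f(u)\le F$ near the suspended basic set. Averaging along the flow and restricting to the section give a function $u\in H^2$ of three variables, hence continuous, with $u\circ\Pi\le u+\psi$. It is constant, say zero, on the transitive subshift $i\equiv0$. It then also vanishes on the orbits having a single symbol $i=1$, because $\psi=0$ along them.

Fix $n$ past and $n$ future symbols $j$, and put $\rho=(3k)^{-n}$. With these symbols, take a point $P$ with $i\equiv0$, and a point $Q$ with $i=1$ only at time $-n-1$. Both have $x=0$. They lie in the cube of side $2\rho$ formed by $[-\rho,\rho]$ and the two cylinder intervals. Summing the inequality along backward orbits gives
\[
 u(P+(x,0,0))\le0,\qquad u(Q+(x,0,0))\le5^{-n}x\qquad(|x|\le\rho),
\]
with equality at $x=0$. Thus $u$ differs from every affine function by at least $5^{-n}\rho/4$ somewhere on the cube. The scaled Sobolev inequality gives $\int|D^2u|^2\ge c\,25^{-n}\rho$ on it. There are $k^{2n}$ disjoint cubes, so $\int|D^2u|^2\ge c(k/75)^n\to\infty$, a contradiction.
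\end{example}

\section{Concluding remarks}
For a three-dimensional flow with hyperbolic chain recurrent set, the limiting volume rate is attained, and the periodic multipliers determine the second-order regularity that can be guaranteed. Below $r_*$ the Sobolev cost stays bounded for every smooth observable. Above $r_*$ its worst-case growth exponent is $\kappa_q$. Particular observables, such as smooth coboundaries, behave better.

Attainment at a finite endpoint $r=r_*$ is not decided here. Neither is the threshold in higher dimensions, where Example~\ref{ex:four} shows that square integrability can fail. Attractors containing an equilibrium, such as the Lorenz attractor, do not satisfy (H) and are not covered.

\appendix
\section{Averaging and insertion}\label{app:analysis}
For a smooth $F$ and $N>0$ put $\Av_Nv=\frac1N\int_0^N(v\circ\varphi_t-F_t)\dd t$. Differentiation gives
\begin{equation}\label{eq:average}
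 f(\Av_Nv)-F=\frac{v\circ\varphi_N-v-F_N}{N}=\frac1N\int_0^N(f(v)-F)\circ\varphi_t\dd t.
\end{equation}

\begin{lemma}\label{lem:average}
Let $2<r\le\infty$, and let $v\in W^{2,r}$ near a basic set in dimension three. On a smaller neighborhood, $u=\Av_Nv$ and $f(u)$ belong to $W^{2,r}$, and $u\in C^{1,1-2/r}$. In a flow box, the derivatives of $u$ up to order two are bounded in $L^r$ on the cross-sections, uniformly in time. All these norms are at most $C(1+\|v\|_{W^{2,r}})$.
\end{lemma}
\begin{proof}
The $W^{2,r}$ bounds follow from the definition and~\eqref{eq:average}. In a flow box $I\times\Sigma$ one has $f=\partial_t$. Every derivative of $u$ of order at most two therefore lies in $W^{1,r}(I;L^r(\Sigma))$, which gives the bound on cross-sections. Also $\nabla u\in W^{1,r}(I;W^{1,r}(\Sigma))$. Morrey's inequality in dimensions one and two gives the H\"older bound.
\end{proof}

The next lemma is the classical penalization estimate for the double obstacle problem~\cite{BS}.
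\begin{lemma}\label{lem:insert}
Let $\Omega\subset\R^3$ be a ball, $2\le r<\infty$ and $0\le W\in L^r(\Omega)$. Let $\{\psi_i^-\}$ and $\{\psi_j^+\}$ be nonempty, uniformly bounded and uniformly Lipschitz families. Assume $|\Delta\psi|\le W$ in distributions for every member, and $\psi_i^-\le\psi_j^+$ for all $i,j$. Then some continuous $v\in W^{2,r}_{\rm loc}(\Omega)$ satisfies $\psi_i^-\le v\le\psi_j^+$ for all $i,j$.
\end{lemma}
\begin{proof}
The functions $v_-=\sup\psi^-_i$ and $v_+=\inf\psi_j^+$ are Lipschitz. The Newtonian potential of $W$ is continuous, and a continuous infimum of superharmonic functions is superharmonic. Hence $\Delta v_+\le W$, and similarly $\Delta v_-\ge-W$.

For $k\ge1$ let $v_k$ minimize
\[
 \int_\Omega|\nabla v|^2+k(v-v_+)_+^2+k(v_--v)_+^2
\]
over $v\in v_-+H_0^1(\Omega)$. Truncation shows that $\inf v_-\le v_k\le\sup v_+$. The minimizer satisfies
\[
 \Delta v_k=k(v_k-v_+)_+-k(v_--v_k)_+.
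\]
Testing $\Delta(v_k-v_+)\ge\Delta v_k-W$ against $(v_k-v_+)_+^{r-1}\in H_0^1$ gives $k\|(v_k-v_+)_+\|_r\le\|W\|_r$. The same bound holds for $(v_--v_k)_+$. Thus $\|\Delta v_k\|_r\le2\|W\|_r$, and $v_k$ is bounded in $W^{2,r}_{\rm loc}$ by the Calder\'on--Zygmund estimate. A subsequence converges locally uniformly, and its limit lies between $v_-$ and $v_+$.
\end{proof}

\end{document}
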